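# Ascent along the Bellman Derivative in Dynamic Discrete Choice Models: Global Convergence and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiating the Bellman equation of a dynamic binary choice model with respect to the choice probability gives a second Bellman equation. Its solution, which we call the Bellman derivative, has been used as a policy gradient, both to solve these models and to describe how consumers learn. It is not a gradient, and following it can shift probability toward the worse action. We ask whether an agent who follows it reaches the optimal policy. If the update is applied to the choice probabilities with one small common step size, the value improves at every state and converges geometrically in every model, with no concavity, monotonicity or Lipschitz assumption. No other smooth statewise scaling that treats the two actions symmetrically has this guarantee: for each of them there is a finite model in which the continuous-time learning path from the myopic policy is periodic. When the update is applied to logit thresholds, the cycle can be attracting, and it then traps the discrete algorithm at all small step sizes.

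## 1 Introduction

In the dynamic discrete choice model of Rust (1987), behavior is summarized by conditional choice probabilities (Hotz and Miller, 1993). The manuscript *Global Concavity and Optimization in a Class of Dynamic Discrete Choice Models* (henceforth GCO) proposes that agents find these probabilities by local adjustment, starting from myopic behavior. Its direction of adjustment is the solution $DV$ of the differentiated Bellman equation. GCO states a convergence theorem for updates of the probabilities, under monotonicity and a smallness condition on Lipschitz constants. Its implemented algorithm updates logit thresholds instead.

The number $DV(s)$, however, is not the effect of changing behavior at $s$. It is the effect, evaluated at $s$, of changing the choice probability by the same amount in *all* states. An agent who follows it treats today's choice as a precedent: she asks whether she would gain from taking an action more often everywhere, and then adjusts only where she is. The convergence theory of gradient ascent does not cover this rule. We ask whether it works anyway.

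Global guarantees for policy optimization are now well developed (Agarwal et al., 2021; Bhandari and Russo, 2024; Sherman et al., 2025), including for entropy regularization, which is equivalent to logit shocks (Mei et al., 2020; Cen et al., 2022). They concern updates driven at each state by that state's own advantage. Such tabular updates remain improving when states are reweighted, in both direct and softmax coordinates (Laroche and Tachet des Combes, 2021). Nota and Thomas (2020) study a different non-gradient update, obtained by dropping a discount factor, and show that it can fail when states share a parameter. The closest analogue of our findings is optimistic policy iteration, which converges under uniform updating (Tsitsiklis, 2002) and can cycle otherwise (Bertsekas and Tsitsiklis, 1996). There, policy evaluation is incomplete. Here it is exact, each state has its own parameter, and the optimal policy is the only rest point.

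The answer has two sides. First, updating the probabilities converges geometrically on any state space, without any of GCO's structural conditions (Theorem 4.1). The value rises at every state even though the hypothesis of the policy improvement theorem can fail. Second, this depends on the choice of coordinates. Every smooth, symmetric, nonlinear reparametrization admits cycles. So does the use of two different step sizes across states, however close they are (Theorem 4.2). For the threshold algorithm the cycle can be attracting (Theorem 5.1).

## 2 Preliminaries

This section describes the model, its choice probability representation, and the learning rules.

### 2.1 Markov decision process

A *model* has a measurable state space $\mathcal S$, actions $a\in\{0,1\}$, bounded measurable rewards $r_a$, transition kernels $P_a$, and a discount factor $\beta\in(0,1)$. Each action also receives an independent, centered, standard Type I extreme value shock. A model is *finite* if $\mathcal S$ is.

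A *policy* is a measurable function $p$, bounded away from $0$ and $1$, giving the probability of action 1. Its *threshold* is $\theta=\log\frac p{1-p}$, so $p=\mathcal L(\theta)$ for the logistic function $\mathcal L$. The *myopic* policy has threshold $r_1-r_0$.

### 2.2 Conditional choice probability representation

Let $H$ and $\mathrm{KL}$ denote binary entropy and relative entropy. Products of functions are pointwise. Define

$$P_p=pP_1+(1-p)P_0,\qquad R_p=(I-\beta P_p)^{-1},$$

$$T_pV=pr_1+(1-p)r_0+H(p)+\beta P_pV .$$

The value $V_p$ is the fixed point of $T_p$. The optimal value $V^*$ is the fixed point of the $\beta$-contraction $TV=\log\sum_a\exp(r_a+\beta P_aV)=\max_pT_pV$. The optimal policy $p^*$ has threshold $\theta^*=r_1-r_0+\beta(P_1-P_0)V^*$. The advantage of action 1 and the *local gain* are

$$A_p=r_1-r_0+\beta(P_1-P_0)V_p,\qquad g_p=A_p-\theta .$$

The following is the regularized performance difference lemma (cf. Kakade and Langford, 2002; Mei et al., 2020).

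**Lemma 2.1.** *Let $f_p(x)=(x-p)g_p-\mathrm{KL}(x\|p)$. For all policies $p,q$,*

$$V_q-V_p=R_qf_p(q),\qquad TV_p-V_p\le g_p^2/8,\qquad V^*-V_p=R_p\mathrm{KL}(p\|p^*).\tag{1}$$

*Proof.* Since $H(q)-H(p)=-\theta(q-p)-\mathrm{KL}(q\|p)$, we have $(I-\beta P_q)(V_q-V_p)=T_qV_p-V_p=f_p(q)$. Pinsker's inequality $\mathrm{KL}(x\|p)\ge2(x-p)^2$ gives the second claim. The third follows from the first and $g_{p^*}=0$. ∎

### 2.3 The Bellman derivative

**Definition 2.1.** The *Bellman derivative* $u_p=R_pg_p$ is the solution of $u=g_p+\beta P_pu$.

This is equation (3) of GCO, where $\delta=1-p$ and $DV_\delta=-u_p$. By (1), the derivative of $V_p$ in a direction $h$ is $R_p(g_ph)$, so $u_p$ corresponds to $h\equiv1$. By contrast, in a finite model with initial distribution $\mu$, the gradient of $\mu V_p$ has coordinates $(\mu R_p)(s)\,g_p(s)$. Note that $u_p\equiv0$ exactly when $g_p\equiv0$, that is, when $p=p^*$.

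**Definition 2.2.** A *weight* is a $C^\infty$ function $w:(0,1)\to(0,\infty)$ with $w(x)=w(1-x)$. Given a weight $w_s$ for each state of a finite model, the *learning flow* is

$$\dot p(s)=w_s(p(s))\,u_p(s).\tag{2}$$

Constant weights are step sizes. If $p=\varphi(z)$ and $z$ moves by the formal chain rule $\dot z=\varphi'(z)u_p$, the weight is $\varphi'(z)^2$. For thresholds this gives $w(p)=p^2(1-p)^2$.

If $u_p$ were replaced by $g_p$ in (2), we would have $\dot V_p=R_p(wg_p^2)\ge0$, and no choice of weights could produce a cycle.

## 3 Warm-up: improvement without a gradient

Consider three states with zero rewards, and let $P_0=P_1=P$ be a cyclic permutation. Then $u_p=-(I-\beta P)^{-1}\theta$. Its Jacobian at the optimum is $-4(I-\beta P)^{-1}$, which has nonreal eigenvalues. The Jacobian of a gradient field at a rest point has real eigenvalues, so $u_p$ is not a gradient in any Riemannian metric.

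In this model $u_p$ can be any vector. Take $u_p(s)=1$, and $u_p=2/\beta$ at the successor of $s$. Then $g_p(s)=-1$, so a small step to $q=p+\alpha u_p$ has $T_qV_p(s)<V_p(s)$. Nevertheless, the value at $s$ rises.

**Theorem 3.1.** *Let $p:\mathcal S\to[0,1]$ and a bounded $g$ be measurable, let $u=R_pg$, and put*

$$\mathcal E_p(s)=(1-\beta)u(s)^2+\beta\int(u(s)-u(s'))^2P_p(ds'|s).$$

*Then*

$$2ug=(I-\beta P_p)u^2+\mathcal E_p,\qquad \mathcal E_p\ge\max\{g^2,(1-\beta)u^2\}.\tag{3}$$

*Consequently $R_p(gu)\ge\frac12(u^2+g^2)$ at every state.*

With $g=g_p$, this says that $u_p$ is an ascent direction for all initial states at once. The inequality is a pointwise form of the positivity behind temporal difference learning (Sutton, 1988; Sutton et al., 2016), and is also a case of Kac's second moment formula (Fitzsimmons and Pitman, 1999). Here it is applied to the policy rather than to a value estimate. Appendix A has the short proof.

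## 4 Global convergence and its boundary

We first turn Theorem 3.1 into an algorithm, and then determine which weights preserve convergence. The proofs are in Appendix B.

### 4.1 The rate of global convergence

Let $K>0$ satisfy $|A_p|\le K$ for all policies, and set

$$J=[\mathcal L(-K),\mathcal L(K)],\qquad c_K=2+2\cosh K .$$

If all rewards lie in an interval of length $\bar r$, the oscillation of $V_p$ is at most $(\bar r+\log2)/(1-\beta)$. Hence $K=(\bar r+\log 2)/(1-\beta)$ is always valid. For this $K$, the myopic policy takes values in $J$.

**Theorem 4.1.** *In any model, let $p_0$ take values in $J$, and let $p_{k+1}$ be $p_k+\alpha u_{p_k}$ clipped to $J$ at each state, where*

$$0<\alpha\le\frac{1-\beta}{2c_K+16K/(1-\beta)} .$$

*Then $V_{p_{k+1}}\ge(1-\alpha)V_{p_k}+\alpha TV_{p_k}\ge V_{p_k}$ at every state, and*

$$\|V^*-V_{p_k}\|_\infty\le\big(1-\alpha(1-\beta)\big)^k\,\|V^*-V_{p_0}\|_\infty .$$

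The bound involves neither the number of states nor a distribution mismatch coefficient. The factor $(1-\beta)/c_K$ in the step size cannot be avoided. With one state and $r_1-r_0=A$, the unclipped update has derivative $1-\alpha c_A/(1-\beta)$ at the optimum, which is therefore unstable once $\alpha>2(1-\beta)/c_A$.

### 4.2 Characterization of the convergent rules

**Theorem 4.2.**

*(i) Suppose all weights equal one constant $c>0$. In every finite model, every solution of (2) exists for all $t\ge0$, converges to $p^*$, and satisfies*

$$\|V^*-V_{p_t}\|_\infty\le e^{-4c(1-\beta)t}\,\|V^*-V_{p_0}\|_\infty .$$

*(ii) Let $w_1,w_2$ be weights, possibly the same one, with $w_1(x_1)\ne w_2(x_2)$ for some $x_1,x_2$. For every $\beta$ sufficiently close to 1 there is a finite model, with each state using $w_1$ or $w_2$, in which the solution of (2) from the myopic policy is periodic and nonconstant.*

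In particular, a single weight gives convergence in all finite models if and only if it is constant.

We sketch the idea of (ii). A small oscillation of the policy travels through a long chain of states as a wave, with almost no damping. The loss of value along the chain is a weighted sum of squares of the wave. With a constant weight, the oscillating part of this sum cancels. If the weight varies along the chain in step with the wave, that part instead grows in proportion to the chain's length. One further state reacts to the oscillating loss and regenerates the wave. The device is borrowed from quasi-phase matching in nonlinear optics (Armstrong et al., 1962).

## 5 Application: the threshold algorithm

On a finite ordered state space, consider

$$\theta\leftarrow\operatorname{Proj}\big(\theta+\alpha\,[p(1-p)]^{\gamma-1}u_p\big),\tag{4}$$

where $\operatorname{Proj}$ returns the nearest nondecreasing vector. For $\gamma=2$ this is the iteration in GCO's Algorithm 1 ("lazy projection"). For $\gamma=1$ it omits the chain rule factor. Without the projection, (4) is the Euler scheme in threshold coordinates for (2) with $w(p)=[p(1-p)]^\gamma$.

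A *stable cycle* is a nonconstant periodic orbit whose Floquet multipliers, apart from a simple multiplier 1, lie strictly inside the unit circle.

**Theorem 5.1.** *Fix $\gamma\ge1$. For every $\beta$ sufficiently close to 1 there is a finite ordered model with the following properties.*

1. *The optimal threshold is strictly increasing.*
2. *The flow (2) with $w(p)=[p(1-p)]^\gamma$ has a stable cycle through the myopic policy.*
3. *There are $\alpha_0,c>0$ such that, for every $\alpha\in(0,\alpha_0]$ and every initial policy in a fixed neighborhood of the myopic one, all iterates of (4) satisfy $\|V^*-V_p\|_\infty\ge c$.*

*Properties 1 and 3 persist under small changes of the rewards and transitions.*

The proof, in Appendix C, realizes an explicit quadratic oscillator as a limit of learning flows.

Our counterexamples are built for the purpose. We do not claim that they satisfy GCO's structural conditions, or that cycles occur in its bus engine experiment. They show that the threshold rule needs assumptions on the model, whereas the rule of Theorem 4.1 does not.

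## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods. *JMLR*, 22.

Anonymous (GCO). Global concavity and optimization in a class of dynamic discrete choice models. Manuscript.

Armstrong, J., Bloembergen, N., Ducuing, J., and Pershan, P. (1962). Interactions between light waves in a nonlinear dielectric. *Physical Review*, 127.

Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31.

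Fitzsimmons, P. and Pitman, J. (1999). Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79.

Hotz, V. J. and Miller, R. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Laroche, R. and Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. arXiv:2109.14727.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

Nota, C. and Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*. arXiv:1906.07073.

Rust, J. (1987). Optimal replacement of GMC bus engines. *Econometrica*, 55.

Sherman, U., Koren, T., and Mansour, Y. (2025). Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033.

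Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3.

Sutton, R., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17.

Tsitsiklis, J. (2002). On the convergence of optimistic policy iteration. *JMLR*, 3.

# Appendix

## A Omitted proof of Theorem 3.1

Expanding the square gives $\mathcal E_p=u^2-2\beta uP_pu+\beta P_pu^2$. Adding $u^2-\beta P_pu^2$ gives $2u(u-\beta P_pu)=2ug$.

Consider a random variable equal to $u(s)$ with probability $1-\beta$, and otherwise equal to $u(s)-u(s')$ with $s'\sim P_p(\cdot|s)$. Its mean is $g(s)$ and its second moment is $\mathcal E_p(s)$, so $\mathcal E_p\ge g^2$. The other bound is immediate. Finally, apply $R_p$ to the identity and use $R_p\mathcal E_p\ge\mathcal E_p$. ∎

## B Omitted proofs in Section 4

### B.1 Proof of Theorem 4.1

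Write $p=p_k$, $q=p_{k+1}$, $g=g_p$, $u=u_p$ and $U=\|u\|_\infty$. Since $|g|\le2K$, we have $U\le2K/(1-\beta)$. Hence

$$\alpha(c_K+4U)\le(1-\beta)/2.\tag{5}$$

Fix a state. On $J$ we have $f_p'(x)=A_p-\log\frac x{1-x}$ and $|f_p''|\le c_K$. Extend $f_p|_J$ to a function $\tilde f$ on $\mathbb R$ by its tangent lines at the endpoints. The slope is nonnegative at the lower endpoint and nonpositive at the upper one, so clipping cannot decrease $\tilde f$. Therefore

$$f_p(q)\ge\tilde f(p+\alpha u)\ge\alpha ug-\tfrac12c_K\alpha^2u^2 .$$

Let $\tilde g=(I-\beta P_q)u$. Since $|q-p|\le\alpha|u|$,

$$|g-\tilde g|=\beta\,|q-p|\,|(P_1-P_0)u|\le2\alpha U|u|.\tag{6}$$

Apply (3) to $q$ and $\tilde g$, for which $R_q\tilde g=u$. Using (5) and (6),

$$f_p(q)\ge\frac\alpha2\Big[(I-\beta P_q)u^2+\mathcal E_q-\alpha(c_K+4U)u^2\Big]\ge\frac\alpha2(I-\beta P_q)u^2+\frac\alpha4\mathcal E_q .$$

The same inequalities give $|g|\le|\tilde g|+\frac14(1-\beta)|u|\le\frac54\sqrt{\mathcal E_q}$, so $g^2\le2\mathcal E_q$. By Lemma 2.1,

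$$V_q-V_p\ge\frac\alpha2u^2+\frac\alpha4R_q\mathcal E_q\ge\frac\alpha8g^2\ge\alpha(TV_p-V_p).$$

Thus $0\le V^*-V_q\le(1-\alpha)(V^*-V_p)+\alpha(TV^*-TV_p)$. The rate follows because $T$ is a $\beta$-contraction. ∎

### B.2 Proof of Theorem 4.2(i)

Rescale time so that $c=1$. While the solution exists, Theorem 3.1 gives

$$\dot V_p=R_p(g_pu_p)\ge\tfrac12u_p^2+\tfrac12g_p^2.\tag{7}$$

*Existence.* Suppose the maximal time of existence $t_*$ is finite. By (7), $\dot p=u_p$ is square integrable, so $p_t$ has a limit $\bar p$ as $t\uparrow t_*$. The set $Z=\{s:\bar p(s)\in\{0,1\}\}$ must be nonempty. For $s,s'\in Z$, put $e_s=1-2\bar p(s)$ and $B(s,s')=e_sR_{\bar p}(s,s')e_{s'}$.

Let $\nu>0$ be the vector of column sums of $R_{\bar p}$. For $0\ne x\in\mathbb R^Z$, apply Theorem 3.1 to $g(s)=e_sx_s$, extended by zero, and sum over all states. This gives

$$\sum_{s\in Z}\nu_sx_s(Bx)_s>0 .$$

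So no probability vector $x$ has $Bx\le0$. By the minimax theorem, some probability vector $v$ has $v^\top B>0$ in every coordinate.

Let $y=\sum_{s\in Z}v_se_s(p(s)-\bar p(s))$, which is positive and tends to zero. Both $R_p$ and $A_p$ are continuous on $[0,1]^{\mathcal S}$, so

$$\dot y=\sum_{s\in Z}\big((v^\top B)_s+o(1)\big)\big(-e_s\theta(s)\big)+O(1).$$

Each $-e_s\theta(s)$ tends to $+\infty$. Hence $y$ is eventually increasing, a contradiction.

*Rate.* Let $E=V^*-V_p\ge0$. By (1) and (7),

$$\dot E\le-4(TV_p-V_p)\le-4(E-\beta\|E\|_\infty).$$

Evaluating at the maximizing states shows that the upper right derivative of $\|E\|_\infty$ is at most $-4(1-\beta)\|E\|_\infty$. This gives the rate. Finally, $E\ge\mathrm{KL}(p\|p^*)$ gives $p_t\to p^*$. ∎

### B.3 A reduction for the counterexamples

A *network* consists of a finite set of states with weights $w_s$, targets $p^*(s)\in(0,1)$, rates $\lambda(s)>0$, and two nonnegative matrices $N_0,N_1$ with row sums below 1. With $N_p=pN_1+(1-p)N_0$, its flow is

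$$E=\lambda\,\mathrm{KL}(p\|p^*)+N_pE,\qquad u=\lambda(\theta^*-\theta)-(N_1-N_0)E+N_pu,\qquad\dot p=wu.\tag{8}$$

**Lemma B.1.** *Fix a network and a policy $p^\circ$ on it. For every $\beta$ close enough to 1, there is a finite model on the network's states and some absorbing states such that:*

- *the optimal policy is $p^*$ on the network and takes any prescribed values in $(0,1)$ at the absorbing states;*
- *the myopic policy is $p^\circ$ on the network and is optimal at the absorbing states;*
- *under (2), each absorbing coordinate evolves autonomously and has a linearly stable rest point at its optimum;*
- *with those coordinates at rest, (2) is (8) up to a constant rescaling of time.*

*Proof.* Multiplying $\lambda$ by a constant multiplies $E$ and $u$ by that constant, so we may assume $\lambda\ge1$. The matrix $M_a=I-\operatorname{diag}(\lambda)^{-1}(I-N_a)$ is then nonnegative, with row sums $m_a(s)<1$. Take $\beta>\max_{a,s} m_a(s)$. For each pair $(s,a)$, add an absorbing state $o(s,a)$ and set

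$$\beta P_a(s,\cdot)=M_a(s,\cdot)+(\beta-m_a(s))\mathbb 1_{o(s,a)} .$$

Extend $p^*$ as prescribed. For a function $\Phi$ to be chosen, let

$$r_1=\log p^*+\Phi-\beta P_1\Phi,\qquad r_0=\log(1-p^*)+\Phi-\beta P_0\Phi .$$

Then $T\Phi=\Phi$, so $V^*=\Phi$ and $p^*$ is optimal. For $E=V^*-V_p$ we have

$$E=R_p\mathrm{KL}(p\|p^*),\qquad g_p=\theta^*-\theta-\beta(P_1-P_0)E .$$

At an absorbing state, $u_p=(\theta^*-\theta)/(1-\beta)$, which proves the third claim. When these states are at rest, $E$ and $u_p$ vanish on them. Multiplying the remaining equations by $\lambda$ gives (8).

Finally, let $\Phi$ vanish except at the states $o(s,1)$. The myopic threshold at a network state is $\theta^*(s)-(\beta-m_1(s))\Phi(o(s,1))$, which can be given any value. At absorbing states it equals $\theta^*$. ∎

We will use the coordinates $z_s=\int_{p^*(s)}^{p(s)}dx/w_s(x)$, in which $\dot z=u$. At each state define $\sigma$, $\psi$ and $\chi$ by

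$$\sigma=\frac{w(p^*)}{p^*(1-p^*)},\qquad\theta-\theta^*=\sigma\psi(z),\qquad\mathrm{KL}(p\|p^*)=\sigma\chi(z).$$

Then $\chi'=w\psi$, and for some constant $c$,

$$\psi(z)=z+cz^2+O(z^3),\qquad\chi(z)=\tfrac12w(p^*)z^2+O(z^3).\tag{9}$$

By symmetry of $w$, replacing $p^*$ with $1-p^*$ replaces $\psi(z)$ with $-\psi(-z)$, and so changes the sign of $c$.

### B.4 Proof of Theorem 4.2(ii)

By Lemma B.1, it suffices to find a network with a nonconstant periodic solution.

**The network.** For a large integer $L$, set

$$n=L^3,\quad\rho=L^{-2},\quad\tau=1-\rho^2,\quad\varepsilon=L^{-1/4},\quad\eta=L^{-3/4}.$$

Thus $n\rho=L$ and $\varepsilon L\eta=1$, while $n\rho^2\to0$ and $L\eta^2\to0$. Put

$$\bar w=\tfrac14\big(w_1(x_1)+w_2(x_2)\big),\qquad\Delta=\tfrac14|w_1(x_1)-w_2(x_2)|>0 .$$

Call $b\in\mathbb C^2$ *admissible* if $2|b_1|+2|b_2|<\Delta$, and let

$$\phi_b(\xi)=2\operatorname{Re}\big(b_1e^{i\xi/2}+b_2e^{-2i\xi}\big).$$

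The network has a state $0$ and layers $\ell=1,\dots,n$. Each layer has four states: for $h=1,2$, a pair with weight $w_h$ and targets $x_h$ and $1-x_h$. Let $\mu_\ell$ be the distribution on layer $\ell$ that gives equal mass to the two members of each pair and satisfies

$$\sum_s\mu_\ell(s)\,\tfrac12w_s(p^*(s))=\bar w+\phi_b(\ell\rho).\tag{10}$$

It exists and is continuous in admissible $b$. Let $\mu_0$ be the point mass at state 0.

- A state in layer $\ell$ has $\lambda=\rho/\sigma$ and rows $N_0=N_1=\tau\mu_{\ell-1}$.
- State 0 has weight $w_1$, target $1/2$, rate $\lambda=1/\sigma$, and rows $N_0=0$, $N_1=\varepsilon\mu_n$.

Write $y_\ell=\sum_s\mu_\ell(s)z_s$ and $\bar E=\sum_s\mu_n(s)E(s)$. Equations (8) become

$$\dot z_s+\rho\psi_s(z_s)=\tau\dot y_{\ell-1}\qquad(s\text{ in layer }\ell),\tag{11}$$

$$\dot z_0+\psi_0(z_0)=-\varepsilon\bar E+\varepsilon p(0)\dot y_n,\tag{12}$$

$$\big(1-\varepsilon\tau^np(0)\big)\bar E=\rho\sum_{\ell=1}^n\tau^{n-\ell}\sum_s\mu_\ell(s)\chi_s(z_s)+\tau^n\chi_0(z_0).\tag{13}$$

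Let $\mathcal H$ be the space of real $2\pi$-periodic functions $X=\sum_kX_ke^{ikt}$ with $\|X\|^2=\sum_k(1+k^2)|X_k|^2<\infty$. Multiplication is continuous on $\mathcal H$, and closed balls of $\mathcal H$ are compact in the uniform norm. By the chain rule, a smooth function $\varphi$ vanishing to order $m\ge2$ at zero satisfies $\|\varphi(X)\|=O(\|X\|^m)$ for small $X$, and has a small Lipschitz constant on small balls.

We prescribe $z_0=\eta X$, solve (11), and then choose $X$ and $b$ so that (12) holds. The estimates below are uniform in $\ell$, in admissible $b$, and in $X$ in any fixed bounded subset of $\mathcal H$.

**Step 1: propagation through the layers.** Let $\partial=d/dt$, $F=\tau\partial(\rho+\partial)^{-1}$ and $G=\rho(\rho+\partial)^{-1}$. Their Fourier multipliers give $\|F\|,\|G\|\le1$ and $\|FG\|\le\rho$. With $v_\ell=Fy_{\ell-1}$, equation (11) reads

$$z_s=v_\ell-G\big(\psi_s(z_s)-z_s\big).$$

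For small $v_\ell$, the right side is a contraction of a closed ball whose radius does not depend on $L$. Its unique fixed point there satisfies $z_s=v_\ell+O(\|v_\ell\|^2)$. Hence

$$\psi_s(z_s)-z_s=c_sv_\ell^2+O(\|v_\ell\|^3).$$

The coefficients $c_s$ cancel within each pair. Averaging with $\mu_\ell$ and applying $F$ therefore gives

$$v_{\ell+1}=Fv_\ell+O(\rho\|v_\ell\|^3).$$

Since $v_1=\eta FX$ and $L\eta^2\to0$, induction shows that, for large $L$, all layers are defined, $\|v_\ell\|=O(\eta)$, and $v_\ell=\eta F^\ell X+O(L\eta^3)$.

The multiplier of $F$ is zero at $k=0$. For $k\ne0$ it is $\tau/(1-i\rho/k)=\exp(i\rho/k+O(\rho^2))$. Since $n\rho^2\to0$, every state $s$ in layer $\ell$ satisfies, in $\mathcal H$,

$$z_s=\eta\big(U_{\ell\rho}X+o(1)\big),\qquad U_\xi X:=\sum_{k\ne0}e^{i\xi/k}X_ke^{ikt}.\tag{14}$$

**Step 2: the accumulated loss.** Insert (9), (10) and (14) in (13). Since $\varepsilon\eta\rho=1/n$ and $\tau^n\to1$, we obtain, in the uniform norm,

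$$\frac{\varepsilon\bar E}\eta=\sum_{j,k\ne0}X_jX_ke^{i(j+k)t}\;\frac1n\sum_{\ell=1}^n\big(\bar w+\phi_b(\ell\rho)\big)e^{i\ell\rho(1/j+1/k)}+o(1).$$

For fixed $\nu\ne0$, we have $\frac1n\sum_\ell e^{i\nu\ell\rho}\to0$. Also $\sum_{|k|>m}|X_k|=O(m^{-1/2})$ by Cauchy–Schwarz, so the limit may be taken term by term, uniformly.

The surviving pairs have $1/j+1/k\in\{0,\pm2,\pm\frac12\}$. The value $0$ requires $j=-k$, and the value $2$ requires $j=k=1$. The value $\frac12$ requires $(j-2)(k-2)=4$, whose nonzero solutions are $(1,-2)$, $(4,4)$, $(3,6)$ and their transposes. Hence $\varepsilon\bar E/\eta=Q_b(X)+o(1)$, where

$$Q_b(X)=\bar w\sum_{k\ne0}|X_k|^2+2\operatorname{Re}\Big[2b_1\bar X_1X_2e^{it}+b_2X_1^2e^{2it}+\bar b_1X_4^2e^{8it}+2\bar b_1X_3X_6e^{9it}\Big].$$

After division by $\eta$, the last term of (12) is $O(\varepsilon)$ in $L^2$, and $\psi_0(\eta X)/\eta=X+O(\eta)$. So (12) takes the form

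$$(1+\partial)X=-Q_b(X)+W(b,X),\tag{15}$$

where the remainder $W$ tends to zero in $L^2$ uniformly as $L\to\infty$.

For fixed $L$, the remainder is weakly continuous in the following sense. Suppose $b^{(m)}\to b$, and $X^{(m)}\to X$ uniformly within a bounded subset of $\mathcal H$. Layer by layer, each weak subsequential limit of the solutions of (11) lies in the contraction ball and solves the limiting equation. By uniqueness, these solutions converge weakly in $\mathcal H$, and therefore uniformly. It follows that $W(b^{(m)},X^{(m)})\to W(b,X)$ weakly in $L^2$.

**Step 3: closing the loop.** Choose $\Lambda>0$ so large that

$$b^\circ=\Big(-\frac{1+i}{2\Lambda},\,-\frac{1+2i}\Lambda\Big)$$

is admissible. Let $\Pi$ remove the harmonics $\pm1,\pm2$. We seek $X=2\Lambda(\cos t+\cos2t)+Y$ with $Y=\Pi Y$. Writing $W_k$ for the Fourier coefficients of $W$, equation (15) is equivalent to

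$$b_1=b_1^\circ+\frac{W_1}{2\Lambda^2},\qquad b_2=b_2^\circ+\frac{W_2}{\Lambda^2},\qquad Y=(1+\partial)^{-1}\Pi\big(W-Q_b(X)\big).\tag{16}$$

Let $Y^\circ$ be the constant $-4\bar w\Lambda^2$, and let

$$\mathcal C=\{(b,Y):|b-b^\circ|\le d,\ \|Y-Y^\circ\|\le d,\ Y=\Pi Y\}.$$

On $\mathcal C$, the formula for $Q_b$ gives $-\Pi Q_b(X)=Y^\circ+O(d^2)$. Also $(1+\partial)^{-1}$ is bounded from $L^2$ to $\mathcal H$. So the right side of (16) is within $O(d^2)+o(1)$ of $(b^\circ,Y^\circ)$.

Choose $d$ small and then $L$ large. Every $b$ occurring in $\mathcal C$ is then admissible, and (16) maps $\mathcal C$ into itself. With the uniform norm on $Y$, the set $\mathcal C$ is compact and convex, and the map is continuous by Step 2. Schauder's theorem gives a fixed point.

The resulting periodic functions solve the smooth differential equation (8) almost everywhere, and hence classically. They are nonconstant because $X_1=\Lambda\ne0$. ∎

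## C Omitted proof of Theorem 5.1

We use two standard persistence facts. First, a stable cycle persists under $C^1$-small changes of the vector field. Second, consider a smooth system $\dot x=mf(x,y)$, $\dot y=h(x,y)$, where $f$ vanishes on a smooth graph $x=x(y)$ and all eigenvalues of $\partial_xf$ have negative real part there. If $\dot y=h(x(y),y)$ has a stable cycle, then so does the full system for large $m$ (Fenichel, 1979).

### C.1 A quadratic oscillator

**Lemma C.1.** *For some $d>2$, $\kappa>0$ and $m>4\kappa$, the following system on $\mathbb C^6$ has a stable cycle:*

$$\begin{aligned}
\dot x_1&=-dx_1-y_1+5\bar x_1x_2-3\bar x_3x_2,&\dot y_1&=x_1,\\
\dot x_2&=m(-x_2-y_2+x_1^2),&\dot y_2&=\kappa x_2,\\
\dot x_3&=m(-x_3-y_3+\bar x_1x_2),&\dot y_3&=\kappa x_3 .
\end{aligned}$$

*Proof.* By the persistence facts, it suffices to treat $d=2$, small $\kappa>0$, and the reduced system in which $x_2=x_1^2-y_2$ and $x_3=\bar x_1x_2-y_3$.

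First take $\kappa=0$, and regard $y=(y_2,y_3)$ as a parameter. At $y=0$ the nonlinear term is $(5|x_1|^2-3|x_1|^4)x_1$, and $x_1=e^{it}$, $y_1=-ie^{it}$ is a solution. Put $x_1=e^{it}(1+\xi)$ and $y_1=e^{it}(-i+\zeta)$. Linearizing in $(\xi,\zeta,y)$ gives

$$\dot\xi=-(1+i)\xi-\bar\xi-\zeta-2y_2e^{-2it}+3\bar y_2e^{2it}+3\bar y_3e^{it},\qquad\dot\zeta=\xi-i\zeta.\tag{17}$$

The homogeneous system, viewed on $\mathbb R^4$, has characteristic polynomial

$$(\nu^2+\nu)^2+(2\nu+1)^2-(\nu^2+1)=\nu(\nu^3+2\nu^2+4\nu+4).$$

By the Routh–Hurwitz criterion, the roots of the cubic have negative real part. So the orbit is a stable cycle, and it continues smoothly to small $y$.

Equation (17) has a $2\pi$-periodic solution with harmonics $\pm1,\pm2$. Eliminating $\zeta$, its coefficients satisfy

$$\xi_{-1}=0,\qquad(1+\tfrac{3i}2)\xi_1=3\bar y_3,\qquad\xi_{-2}+\overline{\xi_2}=-2y_2,\qquad(1+\tfrac{8i}3)\xi_2+\overline{\xi_{-2}}=3\bar y_2 .$$

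Thus $\xi_{-2}=-(2+\frac{15i}8)y_2$ and $\overline{\xi_1}=\frac{12+18i}{13}y_3$. Because the multiplier 1 is simple, this solution is the first variation of the cycle up to a time shift, and the period has zero first variation. To first order in $y$, the averages over the cycle are therefore

$$\langle x_2\rangle=2\xi_{-2}-y_2=-\big(5+\tfrac{15i}4\big)y_2,\qquad\langle x_3\rangle=2\xi_{-1}+\overline{\xi_1}-y_3=\tfrac{-1+18i}{13}\,y_3.\tag{18}$$

Both coefficients have negative real part.

Now let $\kappa$ be small, and let $v$ parametrize a section transverse to the cycle in $(x_1,y_1)$-space. The return map has the smooth form

$$(v,y)\mapsto\big(\Phi(v,y,\kappa),\ y+\kappa\Psi(v,y,\kappa)\big),$$

where $\Psi$ is the integral of $(x_2,x_3)$ until return. At the unperturbed cycle, $\Psi=0$ and $\Phi_v$ has spectral radius below 1. Moreover, $S=\Psi_y+\Psi_v(I-\Phi_v)^{-1}\Phi_y$ is $2\pi$ times the linear map (18).

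The implicit function theorem solves $\Phi=v$, $\Psi=0$ for small $\kappa$. The eigenvalues of the return map at this fixed point are either close to those of $\Phi_v$, or equal to $1+\kappa\nu+o(\kappa)$ for an eigenvalue $\nu$ of $S$. For small $\kappa>0$, all lie inside the unit circle. ∎

**Lemma C.2.** *There is a system with a stable cycle whose finitely many real variables are divided into sensors $j$ and relays $s$, with*

$$\dot X_j=-\kappa_jX_j\pm\sum_sb_{js}X_s^2,\qquad\dot X_s=-X_s+\sum_jn_{sj}\dot X_j.\tag{19}$$

*Here $\kappa_j>0$, each sensor has its own sign, and the coefficients $b_{js},n_{sj}\ge0$ can be taken arbitrarily small.*

*Proof.* Let $Z\in\mathbb R^{12}$ be the state in Lemma C.1. Let $CZ$ list the six real coordinates of $(x_1,x_2,x_3)$ and their pairwise sums. By polarization, the system reads

$$\dot Z=-\mathcal KZ+Q(CZ),\qquad Q_k(X)=\sum_sq_{ks}X_s^2,$$

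where the $y$-components of $Q$ vanish identically.

Since $d>2$ and $m>4\kappa$, the matrix $\mathcal K$ is diagonalizable with positive eigenvalues. The $y$-rows of the equation $\mathcal KZ=Q(X)$ force $x_1=x_2=x_3=0$. Hence $C\mathcal K^{-1}Q(X)=0$ for every $X$. Changing basis in $Z$, we may assume that $\mathcal K$ is diagonal.

Split $Q=Q^+-Q^-$ and $D:=C(I-\mathcal K^{-1})=D^+-D^-$ into parts with nonnegative coefficients. Consider

$$\begin{aligned}
\dot\zeta^1&=-\mathcal K\zeta^1+Q^+(X),&\dot\zeta^2&=-\mathcal K\zeta^2-Q^-(X),\\
\dot\zeta^3&=-\mathcal K\zeta^3-Q^+(X),&\dot\zeta^4&=-\mathcal K\zeta^4+Q^-(X),
\end{aligned}$$

$$\dot X=-X+D^+(\dot\zeta^1+\dot\zeta^2)+D^-(\dot\zeta^3+\dot\zeta^4).$$

This has the form (19). Put $Z=\zeta^1+\zeta^2$, $\omega_1=\zeta^1+\zeta^3$, $\omega_2=\zeta^2+\zeta^4$ and $Y=X-CZ$. Using $C\mathcal K^{-1}Q=0$, we find

$$\dot\omega_h=-\mathcal K\omega_h,\qquad\dot Y=-Y-D^-\mathcal K(\omega_1+\omega_2),\qquad\dot Z=-\mathcal KZ+Q(CZ+Y).$$

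In the coordinates $(\omega_1,\omega_2,Y,Z,\zeta^1)$ the system is block triangular. The $Z$-block has a stable cycle at $Y=0$, and every other diagonal block is linear and stable. So the full system has a stable cycle.

Finally, multiplying the sensor variables by a large constant makes the $n_{sj}$ small. Multiplying all variables by a further large constant makes the $b_{js}$ small and leaves the $n_{sj}$ unchanged. ∎

### C.2 Realizing the oscillator

Let $w(p)=[p(1-p)]^\gamma$ and let $\varepsilon>0$ be small. We build a network with one state for each variable of (19).

- A relay $s$ has a fixed target $p^*(s)$, rate $1/\sigma_s$, and rows $N_0=N_1=(n_{sj})_j$. Different relays have different targets.
- A sensor $j$ with a minus sign has target $k_j\varepsilon^2$, rate $\varepsilon\kappa_j/\sigma_j$, and rows $N_0=(1-\varepsilon)\mathbb 1_j$ and $N_1=\mu_j$. Here $\mu_j(s)=2b_{js}/w(p^*(s))$, and the $k_j>0$ are distinct constants.
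- A sensor with a plus sign is the same with the two actions exchanged, so its target is $1-k_j\varepsilon^2$.

By Lemma C.2 we may assume that all row sums are below 1.

Let $\pi_j$ be the probability of the rare action at sensor $j$, and put $a_j=1+(1-\varepsilon)\pi_j/\varepsilon$. Substituting $z=\varepsilon X$ and $E=\varepsilon^2\hat E$ in (8) gives

$$\begin{aligned}
a_j\hat E_j&=\kappa_j\varepsilon^{-2}\chi_j(\varepsilon X_j)+(\pi_j/\varepsilon)\,\mu_j\hat E,\\
\hat E_s&=\varepsilon^{-2}\chi_s(\varepsilon X_s)+\textstyle\sum_jn_{sj}\hat E_j,\\
a_j\dot X_j&=-\kappa_j\varepsilon^{-1}\psi_j(\varepsilon X_j)\pm\big(\mu_j\hat E-(1-\varepsilon)\hat E_j\big)+(\pi_j/\varepsilon)\,\mu_j\dot X,\\
\dot X_s&=-\varepsilon^{-1}\psi_s(\varepsilon X_s)+\textstyle\sum_jn_{sj}\dot X_j .
\end{aligned}\tag{20}$$

Let $\varepsilon\to0$ with $X$ in a compact set. Since $d\theta/dz=[p(1-p)]^{\gamma-1}\le1$, we have $\theta-\theta^*=O(\varepsilon)$. Hence $p(1-p)/[p^*(1-p^*)]\to1$, and so $\psi'\to1$, at every state. Together with $dp/dz=w$ and $\chi'=w\psi$, this gives the following limits in $C^1$:

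$$\frac{\psi(\varepsilon X)}\varepsilon\to X,\qquad\frac{\chi_s(\varepsilon X_s)}{\varepsilon^2}\to\tfrac12w(p^*(s))X_s^2,\qquad\frac{\chi_j(\varepsilon X_j)}{\varepsilon^2}\to0,\qquad\frac{\pi_j}\varepsilon\to0 .$$

Equations (20) are linear in $(\hat E,\dot X)$. Their coefficients converge in $C^1$, and the limiting matrix is triangular with unit diagonal. The limiting solution has $\hat E_j=0$ and $\hat E_s=\frac12w(p^*(s))X_s^2$, with $\dot X$ given by (19). Thus the network's vector field converges to that of (19) in $C^1$ on compact sets. It therefore has a stable cycle for small $\varepsilon$.

### C.3 Completing the proof

Apply Lemma B.1 with $p^\circ$ on this cycle, giving the absorbing states fixed targets that differ from one another and from those of the relays. The absorbing coordinates are autonomous and linearly stable. Hence the model has a stable cycle $\Gamma$ through the myopic policy.

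As $\varepsilon\to0$, the optimal thresholds remain pairwise separated by a positive constant, while $\theta-\theta^*=O(\varepsilon)$ on $\Gamma$. Fix a small $\varepsilon$, and then $\beta$ as in Lemma B.1. Order the states by $\theta^*$. Every threshold vector near $\Gamma$ is then strictly increasing, so the projection in (4) is inactive there. This proves properties 1 and 2.

A stable cycle has a smooth local Lyapunov function $\mathcal W\ge0$ that vanishes exactly on the cycle and has a strictly negative derivative along the flow elsewhere. Choose $\delta>0$ so small that $\mathcal N=\{\mathcal W\le\delta\}$ is a compact neighborhood of $\Gamma$, consists of strictly increasing thresholds, and excludes the rest point $p^*$.

For all small $\alpha$, an Euler step from $\{\mathcal W\le\delta/2\}$ remains in $\mathcal N$. An Euler step from $\{\delta/2\le\mathcal W\le\delta\}$ decreases $\mathcal W$, by compactness and Taylor's theorem. So the iterates of (4) never leave $\mathcal N$. On this set, Lemma 2.1 gives

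$$\|V^*-V_p\|_\infty\ge\max_s\mathrm{KL}\big(p(s)\,\|\,p^*(s)\big)\ge c>0 ,$$

which proves property 3.

The vector field, the optimal policy and the myopic policy depend continuously on the rewards and transitions. The same set $\mathcal N$ therefore works for all nearby models. ∎
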